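\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\Wop}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Counting the Members of Hidden Communities\\ in a Generic Block Spin Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population of $N$ voters is split into a fixed, known number $M\geq2$ of hidden groups. It votes according to a block spin Ising model with an unknown positive definite coupling matrix. We determine the number $n$ of independent observations needed for a census, that is, for estimating the relative group sizes consistently for almost every model of a given regime. At low temperature, exactly $2M-1$ observations are needed. In the critical regime, a census is possible if and only if $n\gg N^{1/2-1/(2M-1)}$. At high temperature, it is possible if and only if $n\gg N^{1-1/\kappa(M)}$. The integer $\kappa(M)$ equals $3$ for two groups and $5$ for three, but it grows only like $\ln M/\ln\rho$, where $\rho=2.9557\ldots$ is the growth rate of the number of unlabelled trees. To estimate the coupling matrix as well at high temperature, $\kappa(M)$ must be replaced by an integer which is asymptotically twice as large. Just above the critical and high temperature thresholds, the groups can be counted although no voter can be classified better than by guessing the largest group.
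\end{abstract}

\section{Introduction and Results}

Berthet, Rigollet and Srivastava \cite{BRS} turned the block spin Ising model into a problem of community detection. An observer sees $n$ independent voting configurations of $N$ voters and has to say who belongs to which group. For two groups with equal sizes and symmetric couplings, they found the optimal order of $n$ away from criticality; at high temperature it is $N\ln N$. L\"owe and Schubert \cite{LS} treated the critical line. Ballesteros, Mena, P\'erez and Toth \cite{BMPT} allowed any number $M$ of groups, unequal sizes and a general positive definite coupling matrix. Their bounds give exact recovery from order $N^{2}\ln N$ observations at high temperature and, under non-degeneracy assumptions, from order $\ln N$ observations at low temperature.

The application worked out in \cite[Section 1.3]{BMPT} asks for less than exact recovery. A questionnaire with $n$ questions is used to find out \emph{how many} people belong to an extremist party, and the members are identified in order to be counted. We call the estimation of the group sizes a census, and we ask how long the questionnaire has to be. For fixed and known $M\geq 2$, and up to a null set of models, we obtain a necessary and sufficient condition in each of the three regimes:
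\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
regime & a census is possible if and only if & threshold for $M=3$\\
\hline
high temperature & $n\gg N^{1-1/\kappa(M)}$, where $\kappa(M)\sim\ln M/\ln\rho$ & $N^{4/5}$\\
critical & $n\gg N^{1/2-1/(2M-1)}$ & $N^{3/10}$\\
low temperature & $n\geq2M-1$ & $5$\\
\hline
\end{tabular}
\end{center}
Here $a\gg b$ means $a/b\to\infty$ as $N\to\infty$, and $\rho=2.9557\ldots$ is Otter's constant. The first two thresholds lie a power of $N$ below the sample size needed to learn anything about the group of a given voter. Hence no procedure which first classifies the voters correctly can reach them.

Earlier work on parameter estimation in this model, such as \cite{BFGT}, takes the groups as known. For random graphs, Rush, Skerman, Wein and Yang \cite{RSWY} asked whether the number and sizes of the communities can be learnt more easily than the communities themselves. Their answer, sharpened in \cite{SGSW}, is negative for low-degree tests in models whose communities have equal expected degrees. The symmetric Ising models of \cite{BRS} are exceptional in a similar way (Remark \ref{rem:null}). It is the general setting of \cite{BMPT} which makes counting easier than identifying.

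Several of our tools are known. The number $2M-1$ is classical for binomial mixtures \cite{Teicher}, and our low temperature theorem is a reduction to that situation. That the first unmatched moment governs a testing problem with a weak signal is a familiar principle \cite{HK,WY,Orbit}, and the use of transcendence degrees to decide generic recovery follows \cite{Orbit}. Bickel, Chen and Levina \cite{BCL} identified block models from counts of certain trees. Kong and Valiant \cite{KV} estimated covariance spectra from sublinear samples by subgraph statistics. Otter's constant enters a different testing problem in \cite{MWXY}. Our high temperature lower bound uses the channel comparison method of Polyanskiy and Wu \cite{PW}. To our knowledge, the thresholds above are new. So is the algebraic fact behind the first of them: for a generic weighted graph on $M$ vertices, the vertex weights are determined by the densities of trees with about $\log_{\rho}M$ edges, whereas the edge weights require trees twice as large.

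\subsection{The Block Spin Ising Model}

Write $\IN_{m}:=\{1,\ldots,m\}$ and fix $M\geq2$. A \emph{model} is a pair $\theta=(\alpha,J)$, where $\alpha\in(0,1)^{M}$ has sum $1$ and $J\in\IR^{M\times M}$ is symmetric and positive definite, written $J>0$. For each large $N$, fix group sizes $N_{l}$ with sum $N$ and $|N_{l}-\alpha_{l}N|\leq1$. The function $\iota:\IN_{N}\to\IN_{M}$ assigns $N_{l}$ voters to group $l$.

\begin{defn}
Given $\iota$, a voting configuration $x\in\{-1,1\}^{N}$ has probability proportional to
\[
\exp\Bigg(\frac{1}{2}\sum_{i,j=1}^{N}\frac{J_{\iota(i),\iota(j)}}{\sqrt{N_{\iota(i)}N_{\iota(j)}}}\,x_{i}x_{j}\Bigg).
\]
A \emph{sample} consists of $n=n(N)$ configurations $x^{(1)},\ldots,x^{(n)}$ which are independent given $\iota$. We take $\iota$ uniformly distributed among the assignments with the given sizes, and write $\IP_{\theta}$ for the law of the sample.
\end{defn}

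The observer may shuffle the voters, so a uniform $\iota$ is equivalent for our purposes to an arbitrary unknown one. As in \cite{BMPT}, the model is in the \emph{high temperature regime} if $I-J>0$, in the \emph{critical regime} if $I-J$ is positive semi-definite and singular, and in the \emph{low temperature regime} otherwise. `Almost every' refers to Lebesgue measure in the first and third regimes, and to surface measure in the second.

\begin{defn}
Let $\alpha^{\downarrow}$ be the decreasing rearrangement of $\alpha$. A \emph{census is possible} in a regime with $n(N)$ observations if there are functions of the sample, not depending on $\theta$, which converge to $\alpha^{\downarrow}$ in $\IP_{\theta}$-probability for almost every $\theta$ in that regime. The \emph{model can be estimated} if the same holds for $\theta$ itself, up to a relabelling of the groups.
\end{defn}

Products, powers and functions of vectors are taken entrywise. We set $\av{f}:=\sum_{l}\alpha_{l}f_{l}$ for $f\in\IR^M$, and $A:=\diag(\alpha)$. Objects belonging to a second model $\theta'$ carry a prime. The symbols $\TV$, $\KL$ and $\chi^{2}$ denote total variation distance, relative entropy and $\chi^{2}$-divergence. Positive constants $c,C$ may depend on everything that is held fixed, but not on $N$, and $N$ is always assumed large.

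\subsection{Results}

Let $\psi(s):=s^{2}/2-\ln\cosh s$ and
\[
K:=A^{1/2}(J^{-1}-I)A^{1/2},\qquad\Phi(h):=\tfrac{1}{2}h^{T}Kh+\av{\psi(h)},\quad h\in\IR^{M}.
\]
Up to a scaling of the variables, $\Phi$ is the function $F$ of \cite{BMPT}. The pairs $(\alpha,K)$ with $K+A>0$ are smooth coordinates for the models. In the three regimes, $K$ is respectively positive definite, positive semi-definite and singular, and not positive semi-definite. We first define the quantities which a short sample reveals.

\begin{defn}[High temperature]\label{def:high}
Set $W:=K^{-1}$, and call $d:=W\alpha$ the vector of \emph{degrees}. The \emph{density} of a finite tree $T=(V,E)$ is
\[
t(T):=\sum_{\lambda:V\to\IN_{M}}\;\prod_{a\in V}\alpha_{\lambda(a)}\prod_{ab\in E}W_{\lambda(a),\lambda(b)}.
\]
\end{defn}

The correlation of two votes from groups $l$ and $m$ is $W_{l,m}/N+O(N^{-2})$; see \eqref{eq:corr}.\footnote{The factor $(\alpha_{l}\alpha_{m})^{-1/2}$ contained in $W_{l,m}$ is missing from the statement of \cite[Theorem 1.7]{BMPT}. We derive the estimates we need independently.}

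\begin{defn}[Critical regime]
A critical model is \emph{regular} if $\ker K$ is spanned by a vector $v$ with distinct entries and $\av{v}\neq0$. We normalise $v$ by $\av{v^{4}}=1$ and $\av{v}>0$, and set
\[
\Gamma_{a,b}:=(v^{a})^{T}Kv^{b},\qquad a,b\in\{0,\ldots,M-1\}\setminus\{1\}.
\]
\end{defn}

\begin{defn}[Low temperature]
A low temperature model is \emph{regular} if $\Phi$ has exactly two global minimisers $\pm z$, the Hessian there is invertible, and $u:=\tanh z$ has distinct entries and $\av{u}\neq0$. We choose the sign of $z$ so that $\av{u}>0$.
\end{defn}

\begin{lem}\label{lem:regular}
\begin{enumerate}
\item[(a)] Almost every critical model is regular. The regular critical models are smoothly parametrised by all triples $(\alpha,v,\Gamma)$ such that $v$ has distinct entries, $\av{v^{4}}=1$, $\av{v}>0$ and $\Gamma>0$.
\item[(b)] The regular low temperature models form an open set of full measure in their regime. On this set, $\theta\mapsto(\alpha,u)$ is a smooth submersion.
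\end{enumerate}
\end{lem}

\begin{proof}
(a) The positive semi-definite matrices of rank $M-1$ form a hypersurface, on which the map to the kernel is a submersion. Those of lower rank have surface measure zero, and the excluded pairs $(\alpha,\ker K)$ form a null set. By Vandermonde's formula, $v^{0},\ldots,v^{M-1}$ is a basis. In this basis, the quadratic form $K$ is $\Gamma$ with a zero row and column inserted. This gives the parametrisation.

(b) The Hessian of $\Phi$ at $0$ is $K$, so $0$ is not a minimiser. For fixed $\alpha$, $\min\Phi$ is a concave function of $K$, and hence differentiable almost everywhere. Every minimiser $z$ gives a supergradient $zz^{T}/2$. So for almost every model the minimiser is unique up to sign.

Let $\Sigma$ be the set of $(\alpha,K,z)$ with $z\neq0$ and $Kz+A\psi'(z)=0$. The map $K\mapsto Kz$ is onto. Therefore $\Sigma$ is a manifold of the same dimension as the space of models, and its projection to $(\alpha,z)$ is a submersion. By Sard's theorem, almost every $(\alpha,K)$ is a regular value of the other projection, which means that the Hessian is invertible at all non-zero critical points. The points of $\Sigma$ where two entries of $z$ agree or $\av{\tanh z}=0$ form a null set, and so does their image. Finally, near a regular model the minimisers stay close to $\pm z$. The implicit function theorem then gives openness and shows that $\theta\mapsto(\theta,z)$ is a local diffeomorphism into $\Sigma$.
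\end{proof}

The next two theorems say which of these quantities can be estimated, and which pairs of models cannot be told apart. Both are proved in Section \ref{sec:proofs}.

\begin{thm}\label{thm:est}
There are statistics, not depending on $\theta$ and computable in $O(nN)$ arithmetic operations, with the following properties.
\begin{enumerate}
\item[(a)] At high temperature, for every fixed tree $T$ with $k\leq n$ edges,
\[
\IE\big(\hat{t}(T)-t(T)\big)^{2}\leq\frac{C}{N}\Big(1+\frac{N}{n}\Big)^{k}.
\]
\item[(b)] If $\theta$ is regular and critical and $n\gg N^{1/2-1/(2M-1)}$, then $\hat{m}_{p}\to\av{(c_{\theta}v)^{p}}$ in probability for all $p\leq2M-1$, with a constant $c_{\theta}>0$.
\item[(c)] If $\theta$ is a regular low temperature model and $n\geq p$, then $\check{m}_{p}\to\av{u^{p}}$ in probability.
\end{enumerate}
\end{thm}

We call two models \emph{inseparable} with $n(N)$ observations if $\limsup_{N}\TV(\IP_{\theta},\IP_{\theta'})<1$.

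\begin{thm}\label{thm:insep}
Two models with $M$ groups are inseparable in each of the following cases.
\begin{enumerate}
\item[(a)] Both are at high temperature, $t(T)=t'(T)$ for all trees with fewer than $k$ edges, and $n=O(N^{1-1/k})$, where $k\geq1$ is fixed.
\item[(b)] Both are regular and critical, $\Gamma=\Gamma'$, $\av{v^{p}}=\av{(v')^{p}}'$ for all $p\leq2M-2$, and $n=O(N^{1/2-1/(2M-1)})$.
\item[(c)] Both are regular and at low temperature, $n$ is fixed, and $\av{u^{p}}=\av{(u')^{p}}'$ for all $p\leq n$.
\end{enumerate}
\end{thm}

These theorems reduce the census to algebra. In the critical and low temperature regimes, the leading part of the correlations has rank one. Each new order then brings one more moment of a distribution with $M$ atoms, which has $2M-1$ parameters. At high temperature the correlations have full rank, and order $k$ brings one number for each of the roughly $\rho^{k}$ trees with $k$ edges. These numbers satisfy algebraic relations, and the main work is to show that they nevertheless determine the group sizes about as soon as there are $M$ of them. Our main theorems are the following.

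\begin{thm}[Census in the High Temperature Regime]\label{thm:high}
For every $M\geq2$ there are integers $\kappa(M)\leq\kappa^{*}(M)$ such that, in the high temperature regime, a census is possible if and only if $n\gg N^{1-1/\kappa(M)}$, and the model can be estimated if and only if $n\gg N^{1-1/\kappa^{*}(M)}$. We have $\kappa(2)=\kappa^{*}(2)=3$, $\kappa(3)=\kappa^{*}(3)=5$, and, as $M\to\infty$,
\[
\kappa(M)\sim\frac{\ln M}{\ln\rho},\qquad\kappa^{*}(M)\sim\frac{2\ln M}{\ln\rho}.
\]
\end{thm}

\begin{thm}[Census in the Critical Regime]\label{thm:crit}
In the critical regime, a census of $M\geq2$ groups is possible if and only if $n\gg N^{1/2-1/(2M-1)}$.
\end{thm}

\begin{thm}[Census in the Low Temperature Regime]\label{thm:low}
In the low temperature regime, a census of $M\geq2$ groups is possible if and only if $n\geq2M-1$ for all large $N$.
\end{thm}

In the first two regimes, the census can be taken while every voter remains anonymous.

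\begin{prop}\label{prop:anon}
Let the model be at high temperature and $n=o(N)$, or let it be regular and critical and $n=o(\sqrt{N})$. Then any guess of $\iota(1)$ based on the sample and on $\theta$ is correct with probability at most $\max_{l}\alpha_{l}+o(1)$.
\end{prop}

\begin{rem}\label{rem:null}
The exceptional null set in Theorem \ref{thm:high} cannot be removed. Suppose all degrees equal $d_{1}$, as they do for two symmetric groups. Then $t(T)=d_{1}^{k}$ for every tree with $k$ edges. For any $\alpha'$, the model with $W'=d_{1}(A')^{-1}$ has the same densities. By Theorem \ref{thm:insep}(a), the two models are inseparable with $N^{1-\varepsilon}$ observations, for every $\varepsilon>0$.
\end{rem}

\begin{rem}
We characterise $\kappa(M)$ algebraically for every $M$, but compute it exactly only for $M\leq3$. Proposition \ref{prop:model} gives explicit bounds, for example $\kappa^{*}(4)\leq5$, $\kappa^{*}(8)\leq7$ and $\kappa^{*}(17)\leq9$. All limits in $N$ are taken with the model fixed, and we do not track how the constants depend on it.
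\end{rem}

After an example, Section \ref{sec:census} deduces the three main theorems from Theorems \ref{thm:est} and \ref{thm:insep}. Section \ref{sec:proofs} proves those two theorems and Proposition \ref{prop:anon}. The Appendix collects the known results we use.

\subsection{Counting the Members of Three Political Parties}

Take the high temperature coupling matrix of \cite[Section 1.3]{BMPT}, which describes an extremist party, a moderate party and the politically unengaged:
\[
J=\begin{pmatrix}0.7&0.2&0.2\\0.2&0.6&0.1\\0.2&0.1&0.5\end{pmatrix},\qquad
(J^{-1}-I)^{-1}=\frac{1}{13}\begin{pmatrix}177&120&100\\120&97&70\\100&70&67\end{pmatrix}.
\]
Suppose $\alpha=(4,9,36)/49$. The degrees $d\approx(50.5,\,24.4,\,10.4)$ are then distinct. The pollster knows neither $J$ nor $\alpha$.

The star with $p$ edges has density $\av{d^{p}}$. By Theorem \ref{thm:est}(a), these densities can be estimated for $p\leq5$ from $n\gg N^{4/5}$ questions. A $3\times3$ eigenvalue problem (Lemma \ref{lem:pencil}) then returns the three degrees and the three party sizes. Other trees with at most five edges return $W$, and hence $J$, as in Proposition \ref{prop:model}. As long as $n=o(N)$, the answers do not expose any respondent. With $n=O(N^{4/5})$ questions, no method works for almost every high temperature model with three groups.

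\section{Recovery of the Group Sizes}\label{sec:census}

\subsection{Moments and Group Sizes}

The first lemma is a form of Prony's method.

\begin{lem}\label{lem:pencil}
Let $d\in\IR^{M}$ have distinct entries.
\begin{enumerate}
\item[(a)] Let $f_{1}=1,f_{2},\ldots,f_{M}$ be a basis of $\IR^{M}$. The matrices $G:=(\av{f_{a}f_{b}})$ and $\tilde{G}:=(\av{f_{a}df_{b}})$ determine $\alpha,d,f_{1},\ldots,f_{M}$ up to relabelling, by a rule which is continuous near $(G,\tilde{G})$. In particular, the moments $\av{d^{p}}$, $p\leq2M-1$, determine $\alpha^{\downarrow}$ continuously.
\item[(b)] There is a tangent vector $(\dot{\alpha},\dot{d})$ with $\sum_l\dot{\alpha}_l=0$ and $\dot{\alpha}\neq0$ along which $\av{d^{p}}$ has derivative zero for all $p\leq2M-2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\Psi$ have columns $f_{a}$. Then $G=\Psi^{T}A\Psi$ and $G^{-1}\tilde{G}=\Psi^{-1}\diag(d)\Psi$. The eigenvalues $d_{l}$ of this matrix are simple, and the rows of $\Psi$ are its left eigenvectors with first entry $1$. Finally, $A=(\Psi^{-1})^{T}G\Psi^{-1}$. Each step is continuous. For the last claim, take $f_{a}=d^{a-1}$.

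(b) There are $2M-2$ linear equations in a space of dimension $2M-1$, so a non-zero solution exists. If $\dot{\alpha}=0$, the equations with $p\leq M$ read $\sum_{l}\alpha_{l}d_{l}^{p-1}\dot{d}_{l}=0$, and they force $\dot{d}=0$.
\end{proof}

\begin{lem}\label{lem:fibre}
Let $\tau$ and $g$ be smooth maps on a manifold. If $g$ is a function of $\tau$ on a set of full measure, then there is a point at which $\ker\mathrm{d}\tau\subset\ker\mathrm{d}g$.
\end{lem}

\begin{proof}
Near a point where $\mathrm{d}\tau$ has maximal rank, there is a box with coordinates $(y,y')$ in which the fibres of $\tau$ are the sets $\{y=\mathrm{const}\}$. By Fubini's theorem, $g(y,\cdot)$ is almost everywhere constant for almost every $y$. By continuity, $g$ does not depend on $y'$.
\end{proof}

We always apply this lemma within the open set $\alpha_{1}>\cdots>\alpha_{M}$. There $\alpha^{\downarrow}=\alpha$, and no two models differ only by a relabelling.

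\begin{rem}\label{rem:twopoint}
Let an estimator based on $n(N)$ observations converge to $g(\theta)$ under $\theta$ and to $g(\theta')$ under $\theta'$. Suppose the two models are inseparable with $\tilde{n}(N)$ observations, and $n\leq\tilde{n}$ for infinitely many $N$. Then $g(\theta)=g(\theta')$, because discarding observations cannot increase the total variation distance.
\end{rem}

\subsection{High Temperature Census}

Let $\mathcal{T}_{k}$ be the set of unlabelled trees with between $1$ and $k$ edges, and set $\tau_{k}(\theta):=(t(T))_{T\in\mathcal{T}_{k}}$. Let $g(\theta)$ be either $\alpha^{\downarrow}$ or the class of $\theta$ up to relabelling.

\begin{defn}
Order $k$ \emph{determines} $g$ if $g$ is a function of $\tau_{k}$ on a set of high temperature models of full measure. Let $\kappa(M)$ be the least order which determines $\alpha^{\downarrow}$, and $\kappa^{*}(M)$ the least order which determines the class of $\theta$.
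\end{defn}

Both numbers are finite by Proposition \ref{prop:model} below.

\begin{prop}\label{prop:threshold}
Let $k$ be the least order which determines $g$. There is an estimator of $g$ which is consistent for almost every high temperature model if and only if $n\gg N^{1-1/k}$.
\end{prop}

\begin{proof}
Suppose such an estimator exists and $n\leq CN^{1-1/k}$ for infinitely many $N$. By Theorem \ref{thm:insep}(a) and Remark \ref{rem:twopoint}, $g$ is a function of $\tau_{k-1}$ on the set where the estimator is consistent. This contradicts the minimality of $k$.

Now let $n\gg N^{1-1/k}$. Then $\delta_{N}:=(N^{-1}(1+N/n)^{k})^{1/4}\to0$. By Theorem \ref{thm:est}(a), the vector $\hat{\tau}$ of estimated densities satisfies $|\hat{\tau}-\tau_{k}(\theta)|\leq\delta_{N}$ with probability tending to one. Choose compact sets $\mathcal{C}_{1}\subset\mathcal{C}_{2}\subset\cdots$ whose union has full measure, such that $g$ is a function of $\tau_{k}$ on this union. Find the first of them which contains a model $\hat{\theta}$ with $|\hat{\tau}-\tau_{k}(\hat{\theta})|\leq\delta_{N}$, and output $g(\hat{\theta})$. If there is none, output anything.

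If $\theta\in\mathcal{C}_{m}$, then with probability tending to one, $\hat{\theta}\in\mathcal{C}_{m}$ and $|\tau_{k}(\hat{\theta})-\tau_{k}(\theta)|\leq2\delta_{N}$. By compactness, $g$ is a continuous function of $\tau_{k}$ on $\mathcal{C}_{m}$. Hence $g(\hat{\theta})\to g(\theta)$ in probability.
\end{proof}

It remains to find $\kappa(M)$ and $\kappa^{*}(M)$. We use $(\alpha,W)$ as coordinates. The high temperature models form an open subset of the affine space $\mathcal{A}$ of all pairs with $\sum_{l}\alpha_{l}=1$ and $W$ symmetric. A polynomial which is non-zero somewhere on $\mathcal{A}$ is non-zero for almost every model. In particular, we may test polynomials at points where some $\alpha_{l}$ vanish.

Write $\Wop f:=WAf$. To a rooted tree $T$ we attach a vector $f_{T}\in\IR^{M}$ by the recursion $f_{T}:=\prod_{S}\Wop f_{S}$, where $S$ runs over the subtrees rooted at the children of the root. The one-vertex tree has $f_{T}=1$. Then $t(T)=\av{f_{T}}$ and $d=\Wop1$. Multiplying two such vectors glues the trees at their roots, and applying $\Wop$ attaches a new root.

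List the rooted trees as $T_{1},T_{2},\ldots$ in order of non-decreasing size, and put $f_{a}:=f_{T_{a}}$. Let $r_{j}$ be the number of rooted trees with at most $j$ edges, so that $r_{0},\ldots,r_{4}=1,2,4,8,17$.

\begin{lem}\label{lem:basis}
For almost every $(\alpha,W)$, the vectors $f_{1},\ldots,f_{M}$ form a basis of $\IR^{M}$ and the degrees are distinct.
\end{lem}

\begin{proof}
A suitable diagonal $W$ has distinct degrees. Let $\Psi$ have columns $f_{1},\ldots,f_{M}$. We show by induction on $M$ that $\det\Psi$ is not the zero polynomial. The case $M=1$ is trivial.

Take a model with $M-1$ groups whose matrix $\Psi_{0}$ is invertible, and add a group with $\alpha_{M}=0$. The first $M-1$ entries of every $f_{T}$ are unchanged. The numbers
\[
y_{a}:=(\Wop f_{a})_{M}=\sum_{m<M}W_{M,m}\,\alpha_{m}(\Psi_{0})_{m,a},\qquad a<M,
\]
can be given arbitrary values by the choice of the last row of $W$. The subtrees at the children of the root of $T_{a}$ precede $T_{a}$ in the list, and they determine it. So the entries of the last row of $\Psi$ are distinct monomials in $y_{1},\ldots,y_{M-1}$. In the expansion of $\det\Psi$ along this row, the last monomial has coefficient $\det\Psi_{0}\neq0$.
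\end{proof}

\begin{prop}\label{prop:model}
If $r_{j}\geq M$, then $\kappa^{*}(M)\leq2j+1$.
\end{prop}

\begin{proof}
For $a,b\leq M$, the numbers $\av{f_{a}f_{b}}$, $\av{f_{a}df_{b}}$ and $\av{f_{a}\Wop f_{b}}$ are densities of trees with at most $2j+1$ edges. By Lemmas \ref{lem:basis} and \ref{lem:pencil}(a), the first two families determine $A$ and $\Psi$ up to relabelling, for almost every model. The third family is the matrix $\Psi^{T}AWA\Psi$, which then determines $W$.
\end{proof}

For the group sizes alone, trees of half this size will do. We use trees made of many small branches joined at one vertex. Their densities are the moments of $M$ weighted points in a space of dimension much smaller than $M$. The next lemma is an interpolation statement of the kind studied in \cite{AH}. Our points are tied together by the symmetry of $W$, so we prove it directly.

\begin{lem}\label{lem:interp}
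Let $j\geq1$, $s\geq3$ and $r:=r_{j-1}$, and assume $r\leq M\leq\binom{r}{s}/r$. Define
\[
y(l):=\big((\Wop f_{1})_{l},\ldots,(\Wop f_{r})_{l}\big)\in\IR^{r},\qquad l\in\IN_{M}.
\]
For almost every $(\alpha,W)$, the values and gradients of a polynomial of degree at most $s+1$ on $\IR^{r}$ can be prescribed arbitrarily at $y(1),\ldots,y(M)$.
\end{lem}

\begin{proof}
The claim is that a matrix with polynomial entries has full row rank, so one point of $\mathcal{A}$ suffices. On the first $r$ groups, take a model whose $r\times r$ matrices $A_{0}$, $W_{0}$ and $\Psi_{0}$ are invertible; this is possible by Lemma \ref{lem:basis}. Set $\alpha_{l}=0$ for $l>r$. Then
\[
y(l)=(W_{l,1},\ldots,W_{l,r})\,A_{0}\Psi_{0}.
\]
Thus $y(1),\ldots,y(r)$ is a basis, and the points $y(l)$ with $l>r$ can be chosen freely. Let $Y_{1},\ldots,Y_{r}$ be the coordinates with respect to this basis.

Sort the $s$-element subsets of $\IN_{r}$ by their sum modulo $r$. Some class contains at least $M$ sets. Distinct sets $S,S'$ in one class satisfy $|S\setminus S'|\geq2$. For $l>r$, pick distinct sets $S_{l}$ from this class, and let $y(l)$ have the indicator of $S_{l}$ as its coordinate vector. Put
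\[
q_{l}:=Y_{l}^{2}\quad(l\leq r),\qquad q_{l}:=\prod_{a\in S_{l}}Y_{a}\quad(l>r).
\]
Then $q_{l}(y(l))=1$ for all $l$. For $l\leq r$, both $q_{l}$ and its gradient vanish at the other basis vectors. For $l>r$, they vanish at every $y(m)$ with $m\neq l$, because at least two factors of $q_l$ vanish there. Multiplying $q_{l}$ by an affine function gives any value and gradient at $y(l)$. We first fit the data at the points with $l\leq r$, and then at the remaining points one at a time.
\end{proof}

\begin{prop}\label{prop:sizes}
Under the assumptions of Lemma \ref{lem:interp}, $\kappa(M)\leq(s+1)j+1$.
\end{prop}

\begin{proof}
Set $k:=(s+1)j$. Let $\mathcal{F}_{k}$ be the field of rational functions on $\mathcal{A}$ generated over $\IR$ by the entries of $\tau_{k}$, and let $m_{p}:=\av{d^{p}}$. We show that each $m_{p}$ is algebraic over $\mathcal{F}_{k}$, and then that it belongs to $\mathcal{F}_{k+1}$.

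For a polynomial $q$ of degree at most $s+1$, the function $\sum_{l}\alpha_{l}q(y(l))$ is an affine combination of the entries of $\tau_{k}$. Its differential is
\[
\sum_{l}q(y(l))\,\mathrm{d}\alpha_{l}+\sum_{l}\alpha_{l}\nabla q(y(l))\cdot\mathrm{d}y(l).
\]
By Lemma \ref{lem:interp}, the differentials of $\alpha_{l}$ and of $d_{l}=y(l)_{1}$ therefore lie in the span of the $\mathrm{d}t(T)$, $T\in\mathcal{T}_{k}$, at almost every point. By the Jacobian criterion (see the Appendix), $\alpha_{l}$ and $d_{l}$ are algebraic over $\mathcal{F}_{k}$. Hence so is every $m_{p}$.

Let $\partial$ be the derivation of the rational functions on $\mathcal{A}$ given by
\[
\partial\alpha_{l}=0,\qquad\partial W_{l,m}=d_{l}^{2}+d_{m}^{2}.
\]
Deleting an edge of $T$ leaves two trees $S,S'$, rooted at the ends of that edge. This edge contributes $\av{f_{S}d^{2}}\av{f_{S'}}+\av{f_{S}}\av{f_{S'}d^{2}}$ to $\partial t(T)$. The trees appearing here have at most one edge more than $T$, so $\partial\mathcal{F}_{k}\subset\mathcal{F}_{k+1}$. Moreover, $\partial d_{l}=d_{l}^{2}+m_{2}$, which gives
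\begin{equation}\label{eq:recursion}
m_{p+1}=\tfrac{1}{p}\,\partial m_{p}-m_{2}m_{p-1}.
\end{equation}
Clearly $m_{0},m_{1},m_{2}\in\mathcal{F}_{k+1}$. Suppose $m_{0},\ldots,m_{p}\in\mathcal{F}_{k+1}$, and let $P$ be the minimal polynomial of $m_{p}$ over $\mathcal{F}_{k}$. Applying $\partial$ to $P(m_{p})=0$ gives
\[
P'(m_{p})\,\partial m_{p}=-P^{\partial}(m_{p}),
\]
where $P^{\partial}$ is obtained by applying $\partial$ to the coefficients of $P$. Since $P'(m_{p})\neq0$, we get $\partial m_{p}\in\mathcal{F}_{k+1}$. By \eqref{eq:recursion}, $m_{p+1}\in\mathcal{F}_{k+1}$.

So $m_{1},\ldots,m_{2M-1}$ are rational functions of $\tau_{k+1}$, with denominators which are non-zero for almost every model. By Lemma \ref{lem:pencil}(a), order $k+1$ determines $\alpha^{\downarrow}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:high}]
The two equivalences are Proposition \ref{prop:threshold}. Comparing ranks in Lemma \ref{lem:fibre} gives
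\[
|\mathcal{T}_{\kappa(M)}|\geq M-1,\qquad|\mathcal{T}_{\kappa^{*}(M)}|\geq M-1+\frac{M(M+1)}{2}.
\]
By Theorem \ref{thm:otter}, both $\ln|\mathcal{T}_{k}|$ and $\ln r_{k}$ are asymptotic to $k\ln\rho$. This yields the two asymptotic lower bounds. Together with Proposition \ref{prop:model}, it also yields the upper bound for $\kappa^{*}(M)$.

For $\kappa(M)$, put
\[
L:=\ln M,\qquad j:=\lceil\sqrt{L}\,\rceil,\qquad r:=r_{j-1},\qquad s:=\Big\lceil\frac{L+\ln r}{\ln(r/L)}\Big\rceil.
\]
Then $\ln r\sim j\ln\rho$ and $s\sim L/(j\ln\rho)$. For large $M$ we have $3\leq s\leq L<r\leq M$ and $\binom{r}{s}\geq(r/L)^{s}\geq rM$. Proposition \ref{prop:sizes} gives $\kappa(M)\leq(s+1)j+1\sim L/\ln\rho$.

For two and three groups, Proposition \ref{prop:model} gives the upper bounds $3$ and $5$. For the lower bounds we work on the set where the degrees are distinct. By Lemma \ref{lem:fibre}, it suffices to find at every point a tangent vector with $\dot{\alpha}\neq0$ in the kernel of $\mathrm{d}\tau_{2}$ or $\mathrm{d}\tau_{4}$, respectively.

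For $M=2$, we have $\tau_{2}=(m_{1},m_{2})$, and $(\alpha,W)\mapsto(\alpha,d)$ is a submersion. Lemma \ref{lem:pencil}(b) provides the vector.

For $M=3$, put $w_{p,q}:=\av{d^{p}\,\Wop d^{q}}$. Since $1,d,d^{2}$ is a basis and $\Wop1=d$, the quantities $\alpha,d,w_{1,1},w_{2,1},w_{2,2}$ are smooth coordinates. The seven trees in $\mathcal{T}_{4}$ have densities
\[
m_{1},\ m_{2},\ m_{3},\ m_{4},\ w_{1,1},\ w_{2,1},\ \av{(\Wop d)^{2}}.
\]
The last one equals $b^{T}G^{-1}b$, where $b=(m_{2},w_{1,1},w_{2,1})^{T}$ and $G=(m_{p+q})_{0\leq p,q\leq2}$. It is thus a smooth function of the other six. Take the vector of Lemma \ref{lem:pencil}(b), keeping $w_{1,1},w_{2,1},w_{2,2}$ fixed.
\end{proof}

\subsection{Critical Census}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
If $n\gg N^{1/2-1/(2M-1)}$, apply Lemma \ref{lem:pencil}(a) to the statistics of Theorem \ref{thm:est}(b). The resulting estimator is consistent for every regular model.

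Conversely, suppose a census is possible and $n\leq CN^{1/2-1/(2M-1)}$ for infinitely many $N$. By Theorem \ref{thm:insep}(b) and Remark \ref{rem:twopoint}, there is a set $\Theta_{0}$ of full measure on which $\alpha^{\downarrow}$ is a function of $\Gamma$ and $\av{v},\ldots,\av{v^{2M-2}}$.

Let $M\geq3$. Then $4\leq2M-2$, so the vector of Lemma \ref{lem:pencil}(b), applied to $v$, is tangent to the constraint $\av{v^{4}}=1$. Together with $\dot{\Gamma}=0$, it contradicts Lemma \ref{lem:fibre}.

Let $M=2$. The two-point law $\sum_{l}\alpha_{l}\delta_{v_{l}}$ is parametrised by its mean $\mu>0$, its standard deviation $\sigma>0$ and its skewness $\gamma\in\IR$. We have
\[
\gamma^{2}=\frac{(\alpha_{1}-\alpha_{2})^{2}}{\alpha_{1}\alpha_{2}},\qquad\av{v^{4}}=\sigma^{4}(1+\gamma^{2})+4\mu\sigma^{3}\gamma+6\mu^{2}\sigma^{2}+\mu^{4}.
\]
The smooth involution $\gamma\mapsto-\gamma-4\mu/\sigma$, with $\mu,\sigma,\Gamma$ and the order of $v_1,v_2$ fixed, preserves $\av{v}$, $\av{v^{2}}$ and $\av{v^{4}}$. It changes $\gamma^{2}$, and hence $\alpha^{\downarrow}$, outside the null set $\gamma=-2\mu/\sigma$. Almost every regular model lies in $\Theta_{0}$ together with its image, which is a contradiction.
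\end{proof}

\subsection{Low Temperature Census}

\begin{proof}[Proof of Theorem \ref{thm:low}]
If $n\geq2M-1$, Theorem \ref{thm:est}(c) and Lemma \ref{lem:pencil}(a) give an estimator which is consistent for every regular model.

Conversely, suppose a census is possible and $n\leq2M-2$ for infinitely many $N$. By Theorem \ref{thm:insep}(c) and Remark \ref{rem:twopoint}, $\alpha^{\downarrow}$ is a function of $\av{u},\ldots,\av{u^{2M-2}}$ on a set of full measure. By Lemma \ref{lem:regular}(b), the vector of Lemma \ref{lem:pencil}(b), applied to $u$, lifts to a tangent vector at every regular model. This contradicts Lemma \ref{lem:fibre}.
\end{proof}

\section{Proofs of Theorems \ref{thm:est} and \ref{thm:insep}}\label{sec:proofs}

By Proposition \ref{prop:field}, each observation can be generated in two steps. First draw a field $h\in\IR^{M}$, independent of $\iota$, with density proportional to
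\begin{equation}\label{eq:field}
\exp\big(-N\Phi(h)-e_{N}(h)\big),\qquad|e_{N}(h)|\leq C|h|^{2}.
\end{equation}
Then draw independent votes with means $\tanh h_{\iota(i)}$. We write $h^{(t)}$ for the field of observation $t$, and call $(x_{i}^{(1)},\ldots,x_{i}^{(n)})$ the \emph{row} of voter $i$.

\subsection{A Linearised Model}

In this subsection, the model is at high temperature, or regular and critical. We rescale the field by a linear bijection $h=h_{N}(\zeta)$. At high temperature, set $\beta:=1/2$, $\eta:=N^{-1}$ and
\[
h_{N}(\zeta):=N^{-1/2}W^{1/2}\zeta,\qquad U(\zeta):=\tfrac{1}{2}|\zeta|^{2}.
\]
In the critical regime, set $\beta:=1/4$, $\eta:=N^{-1/4}$ and, for $\zeta=(\zeta_{0},\ldots,\zeta_{M-1})$,
\[
h_{N}(\zeta):=N^{-1/4}\zeta_{1}v+N^{-1/2}\sum_{a\neq1}\zeta_{a}v^{a},\qquad U(\zeta):=\frac{\zeta_{1}^{4}}{12}+\frac{1}{2}\sum_{a,b\neq1}\Gamma_{a,b}\zeta_{a}\zeta_{b}.
\]
In both cases, $|h_{N}(\zeta)|\leq CN^{-\beta}|\zeta|$ and $\eta^{2}=N^{1-6\beta}$. Let $\nu_{N}$ be the law of $\zeta$, and let $\nu$ be the law with density proportional to $e^{-U}$.

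\begin{lem}\label{lem:field}
The Hellinger distance between $\nu_{N}$ and $\nu$ is $O(\eta)$. For every polynomial $q$, we have $\int q\,\mathrm{d}\nu_{N}=\int q\,\mathrm{d}\nu+O(\eta)$.
\end{lem}

\begin{proof}
The density of $\nu_{N}$ is proportional to $e^{-U_{N}}$, where $U_{N}:=(N\Phi+e_{N})\circ h_{N}$. For all real $s$,
\[
c\min(s^{2},s^{4})\leq\psi(s)\leq Cs^{4},\qquad|\psi(s)-s^{4}/12|\leq Cs^{6}.
\]
The term $\frac{N}{2}h^{T}Kh$ equals the quadratic part of $U$. Using $\av{v^{4}}=1$ in the critical case, we obtain $|U_{N}-U|\leq C\eta(1+|\zeta|)^{6}$.

We also have $U_{N}\geq c|\zeta|^{2}-C$. At high temperature this follows from $\psi\geq0$. In the critical case, put $y:=N^{1/4}h$. The bound then follows from
\[
N\av{\psi(h)}\geq c(|y|^{2}-1),\qquad|e_{N}(h)|\leq CN^{-1/2}|y|^{2},\qquad|\zeta_{1}|\leq C|y|,\qquad\Gamma>0.
\]
Therefore,
\[
\int\big(e^{-U_{N}/2}-e^{-U/2}\big)^{2}\,\mathrm{d}\zeta\leq\int(U_{N}-U)^{2}\big(e^{-U_{N}}+e^{-U}\big)\,\mathrm{d}\zeta\leq C\eta^{2}.
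\]
Normalising the two functions in $L^{2}$ changes only the constant. The lower bound on $U_{N}$ also shows that each moment of $\nu_{N}$ is bounded in $N$. The second claim now follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:anon}]
Take a uniform assignment with $\iota(1)=l$, and swap voter $1$ with a random member of group $m$. The result is a uniform assignment with $\iota(1)=m$. Given the field, the relative entropy between the two laws of one configuration is $(h_{l}-h_{m})(\tanh h_{l}-\tanh h_{m})$. By convexity, the laws of the sample given $\iota(1)=l$ and given $\iota(1)=m$ have relative entropy at most $Cn\IE|h|^{2}\leq CnN^{-2\beta}\to0$. So the guess is correct with probability
\[
\sum_{l}\alpha_{l}\,\IP(\text{guess}=l\mid\iota(1)=1)+o(1)\leq\max_{l}\alpha_{l}+o(1).\qedhere
\]
\end{proof}

\begin{defn}
The \emph{linearised law} $\IP_{\theta}^{\circ}$ of the sample is obtained as follows. The labels $\iota(i)$ are independent with law $\alpha$. Independently, draw $\zeta^{(1)},\ldots,\zeta^{(n)}$ from $\nu$, and replace by $0$ those of norm greater than $N^{1/8}$. Given all these, the votes $x_{i}^{(t)}$ are independent with means $h_{N}(\zeta^{(t)})_{\iota(i)}$.
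\end{defn}

We will use the following identity twice. Let $Q$ and $Q_{0}$ be product measures on $\{-1,1\}^{n}$ with mean vectors $\mu,\mu_{0}\in[-\frac{1}{2},\frac{1}{2}]^{n}$. Then
\begin{equation}\label{eq:expansion}
\frac{\mathrm{d}Q}{\mathrm{d}Q_{0}}=\prod_{t=1}^{n}(1+\varphi_{t}Z_{t}),\qquad\varphi_{t}:=\frac{\mu_{t}-\mu_{0,t}}{\sqrt{1-\mu_{0,t}^{2}}},\qquad Z_{t}:=\frac{x_{t}-\mu_{0,t}}{\sqrt{1-\mu_{0,t}^{2}}}.
\end{equation}
The products $\prod_{t\in S}Z_{t}$, $S\subset\IN_{n}$, are orthonormal in $L^{2}(Q_{0})$. In particular, $\chi^{2}(Q\,\|\,Q_{0})\leq e^{|\varphi|^{2}}-1$.

\begin{lem}\label{lem:linear}
If $n=O(N^{2\beta-\varepsilon})$ for some $\varepsilon>0$, then $\TV(\IP_{\theta},\IP_{\theta}^{\circ})\to0$.
\end{lem}

\begin{proof}
Replacing $\nu_{N}$ by $\nu$ in all observations costs at most $C\sqrt{n}\,\eta$ in total variation. The truncation costs at most $n\,\nu(|\zeta|>N^{1/8})$. After it, all entries of the fields lie in $[-\frac{1}{2},\frac{1}{2}]$. Replacing $\tanh h$ by $h$ then costs at most $CnN\,\IE|h|^{6}\leq Cn\eta^{2}$ in relative entropy. All three quantities tend to zero.

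It remains to pass from fixed group sizes to independent labels. Sharper results of this kind are in \cite{HNW}; a simple bound is enough here. Condition on the fields and put $s:=\sum_{t}|h^{(t)}|^{2}$. By Markov's inequality, $s\leq N^{-\varepsilon/2}$ with probability tending to one, and we assume this.

Let $Q_{l}$ be the law of a row from group $l$, and put $Q_{\pi}:=\sum_{l}\pi_{l}Q_{l}$ for a probability vector $\pi$. By \eqref{eq:expansion}, $\chi^{2}(Q_{l}\,\|\,Q_{1})\leq Cs$. Since $Q_{\pi}-Q_{\alpha}=\sum_{l}(\pi_{l}-\alpha_{l})(Q_{l}-Q_{1})$ and $Q_{\alpha}\geq\alpha_{1}Q_{1}$,
\[
\KL(Q_{\pi}\,\|\,Q_{\alpha})\leq\chi^{2}(Q_{\pi}\,\|\,Q_{\alpha})\leq Cs|\pi-\alpha|^{2}.
\]
With fixed sizes, let $\pi(i)$ be the vector of group proportions among the voters $i,\ldots,N$. Given the labels and rows of the earlier voters, row $i$ has law $Q_{\pi(i)}$. The variance formula for sampling without replacement gives $\IE|\pi(i)-\alpha|^{2}\leq C/(N-i+1)$. By the chain rule and convexity, the relative entropy of the rows with respect to $Q_{\alpha}^{\otimes N}$ is at most
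\[
\sum_{i=1}^{N}\IE\,\KL(Q_{\pi(i)}\,\|\,Q_{\alpha})\leq Cs\ln N\to0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}

\begin{proof}[High temperature]
By Lemma \ref{lem:field}, the votes of distinct voters in one configuration satisfy
\begin{equation}\label{eq:corr}
N\,\IE(x_{i}x_{j}\mid\iota)=W_{\iota(i),\iota(j)}+O(N^{-1}),\qquad|\IE(x_{i}x_{j}x_{i'}x_{j'}\mid\iota)|\leq\IE|h|^{4}\leq CN^{-2}.
\end{equation}
Let $T=(V,E)$ have $k$ edges. As in colour coding \cite{AYZ}, fix disjoint blocks of voters $B_{a}$, $a\in V$, of size $\bar{N}:=\lfloor N/(k+1)\rfloor$. Fix also disjoint blocks of observations $O_{e}$, $e\in E$, of size $\bar{n}:=\lfloor n/k\rfloor$. Set
\[
\hat{W}_{e}(i,j):=\frac{N}{\bar{n}}\sum_{t\in O_{e}}x_{i}^{(t)}x_{j}^{(t)},\qquad\hat{t}(T):=\frac{1}{\bar{N}^{k+1}}\sum_{(i_{a})\in\prod_{a}B_{a}}\;\prod_{e=ab\in E}\hat{W}_{e}(i_{a},i_{b}).
\]
Multiplying a vector by $\hat{W}_{e}$ takes $O(nN)$ operations. Summing out one leaf at a time therefore computes $\hat{t}(T)$ in $O(nN)$ operations.

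Condition on $\iota$, and write $\hat{W}_{e}$ as its mean plus a centred array $\Delta_{e}$ indexed by $B_{a}\times B_{b}$. The arrays $\Delta_{e}$ are independent. By \eqref{eq:corr}, the covariance of $x_{i}x_{j}$ and $x_{i'}x_{j'}$ is $O(1)$, $O(N^{-1})$ or $O(N^{-2})$, according as the pairs share two, one or no voters. So the covariance matrix of $\Delta_{e}$ has absolute row sums, and hence operator norm, at most $CN^{2}/n$.

Expand the product in $\hat{t}(T)$ according to the set $S\subset E$ of edges which carry the factor $\Delta_{e}$. The term $S=\emptyset$ differs by $O(N^{-1})$ from the sum defining $t(T)$, with $\alpha$ replaced at each vertex $a$ by the group proportions in $B_{a}$. Since $\iota$ is uniform, its mean square distance from $t(T)$ is $O(N^{-1})$.

Let $S\neq\emptyset$ cover $p$ vertices. Then $p\geq|S|+1$, because $S$ is a forest. The corresponding term is a linear form in $\bigotimes_{e\in S}\Delta_{e}$ with at most $\bar{N}^{p}$ non-zero coefficients, each of size $O(\bar{N}^{-p})$. The covariance matrix of this tensor is the tensor product of the covariance matrices. Hence the term has second moment at most
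\[
CN^{-p}\Big(\frac{N^{2}}{n}\Big)^{|S|}\leq\frac{C}{N}\Big(\frac{N}{n}\Big)^{|S|}.
\]
Summing over $S$ proves (a).
\end{proof}

\begin{proof}[Critical regime]
Split the voters into two halves $B$ and $B'$, and let $\bar{x}^{(t)}$ be the average vote in $B'$. Take disjoint blocks $O_{1},\ldots,O_{p}$ of $\bar{n}:=\lfloor n/p\rfloor$ observations, and note that $\bar{n}\to\infty$. Set
\[
\hat{d}_{a}(i):=\frac{\sqrt{N}}{\bar{n}}\sum_{t\in O_{a}}x_{i}^{(t)}\bar{x}^{(t)},\qquad\hat{m}_{p}:=\frac{1}{|B|}\sum_{i\in B}\prod_{a=1}^{p}\hat{d}_{a}(i).
\]
Condition on $\iota$, the fields and the votes in $B'$. The variables $\hat{d}_{a}(i)$ are then independent, with means $d_{a,\iota(i)}$ and variances at most $V_{a}\sqrt{N}/\bar{n}$, where
\[
d_{a,l}:=\frac{\sqrt{N}}{\bar{n}}\sum_{t\in O_{a}}\bar{x}^{(t)}\tanh h_{l}^{(t)},\qquad V_{a}:=\frac{\sqrt{N}}{\bar{n}}\sum_{t\in O_{a}}\big(\bar{x}^{(t)}\big)^{2}.
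\]
By Lemma \ref{lem:field}, $N^{1/4}\tanh h_{l}^{(t)}-\zeta_{1}^{(t)}v_{l}\to0$ in $L^{2}$. Given $\iota$ and the field, $\bar{x}^{(t)}$ has variance $O(N^{-1})$, and the group proportions in $B'$ tend to $\alpha$. So also $N^{1/4}\bar{x}^{(t)}-\zeta_{1}^{(t)}\av{v}\to0$ in $L^{2}$. The $\zeta_{1}^{(t)}$ are independent with bounded fourth moments. It follows that $V_{a}$ is bounded in $L^{1}$ and that
\[
d_{a,l}\to c_{\theta}v_{l}\ \text{ in }L^{1},\qquad c_{\theta}:=\av{v}\int\zeta_{1}^{2}\,\mathrm{d}\nu>0.
\]
Thus the conditional mean of $\hat{m}_{p}$ tends to $\av{(c_{\theta}v)^{p}}$ in probability. Its conditional variance is at most
\[
\frac{1}{|B|}\max_{l}\prod_{a=1}^{p}\Big(d_{a,l}^{2}+V_{a}\frac{\sqrt{N}}{\bar{n}}\Big)=O_{\IP}\bigg(\frac{1}{N}\Big(1+\frac{\sqrt{N}}{n}\Big)^{p}\bigg),
\]
which tends to zero for $p\leq2M-1$. This proves (b).
\end{proof}

\begin{proof}[Low temperature]
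The minima of $\Phi$ are non-degenerate, and $\Phi$ grows quadratically. Hence $\Phi(h)-\Phi(z)$ lies between two positive multiples of $\dist(h,\{\pm z\})^{2}$. By \eqref{eq:field},
\begin{equation}\label{eq:lowfield}
\dist(h,\{\pm z\})\to0\ \text{ in probability},\qquad\IP\big(|h-z|\leq N^{-1/2}\big)\geq c.
\end{equation}
Let $\epsilon_{t}$ be the sign of the total vote in observation $t$. Since $\av{u}>0$, we have $\epsilon_{t}h^{(t)}\to z$ in probability. Set
\[
\check{m}_{p}:=\frac{1}{N}\sum_{i=1}^{N}\prod_{t=1}^{p}\epsilon_{t}x_{i}^{(t)}.
\]
Given $\iota$ and the fields, the rows are independent. So $N^{-1}\sum_{i}\prod_{t\leq p}x_{i}^{(t)}-\av{\prod_{t\leq p}\tanh h^{(t)}}\to0$ in probability. Multiplying by $\prod_{t\leq p}\epsilon_{t}$ proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:insep}}

In cases (a) and (b), Lemma \ref{lem:linear} allows us to work with the linearised laws. By \eqref{eq:BH}, a bounded relative entropy keeps the total variation distance away from $1$.

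\begin{proof}[High temperature]
Let $w_{l}$ be the rows of $W^{1/2}$, so that $w_{l}\cdot w_{m}=W_{l,m}$. Let $\Lambda$ bound all $|w_{l}|$ and $|w_{l}'|$. In both models, $\nu$ is the standard Gaussian law. We can therefore write $\zeta^{(t)}=R_{t}\omega_{t}$, where $\omega_{t}$ is uniform on the unit sphere and independent of the truncated radius $R_{t}$. The mean of $x_{i}^{(t)}$ is $\varepsilon_{t}\xi_{i,t}$, with
\[
\varepsilon_{t}:=\frac{2\Lambda R_{t}}{\sqrt{N}}\leq\frac{1}{2},\qquad\xi_{i,t}:=\frac{w_{\iota(i)}\cdot\omega_{t}}{2\Lambda}\in\Big[-\frac{1}{2},\frac{1}{2}\Big].
\]
Condition on the radii and apply Lemma \ref{lem:channel}. It replaces the sample by a sparse one. Each pair $(i,t)$ becomes an edge of a bipartite graph $\mathcal{G}$ with probability $3\varepsilon_{t}^{2}$, and each edge carries a sign with mean $\xi_{i,t}$. The law of $\mathcal{G}$ is the same in both models. Given $\mathcal{G}$, the signs do not depend on the radii, and different components are independent. Hence
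\begin{equation}\label{eq:components}
\KL(\IP_{\theta}^{\circ}\,\|\,\IP_{\theta'}^{\circ})\leq\IE\sum_{\mathcal{H}}\KL_{\mathcal{H}},
\end{equation}
where $\mathcal{H}$ runs over the components of $\mathcal{G}$, and $\KL_{\mathcal{H}}$ is the relative entropy between the two laws of the signs on $\mathcal{H}$.

Call $\mathcal{H}$ \emph{good} if it is a tree with fewer than $k$ observation vertices. We claim that then $\KL_{\mathcal{H}}=0$. The law of the signs is determined by the moments $\IE\prod_{(i,t)\in S}\xi_{i,t}$, where $S$ is a set of edges of $\mathcal{H}$. Average first over each $\omega_{t}$ using \eqref{eq:wick}. This pairs up the voters adjacent to $t$ in $S$, and each pair $\{i,j\}$ contributes a factor $W_{\iota(i),\iota(j)}$. The numerical coefficients are the same in both models.

Fix one pairing at each $t$, and regard the pairs as the edges of a multigraph on the voters. Each edge of $S$ is used by exactly one pair. A cycle in the multigraph would therefore give a closed walk in $\mathcal{H}$ without repeated edges. So would a path joining two different pairs formed at the same $t$. Since $\mathcal{H}$ is a tree, neither exists. The multigraph is thus a forest, and each of its trees contains at most one pair from each observation, hence fewer than $k$ edges. Averaging over the independent labels gives the product of the densities of these trees. These agree in the two models, which proves the claim.

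On any component, each value of each sign has conditional probability in $[\frac{1}{4},\frac{3}{4}]$. So $\KL_{\mathcal{H}}$ is at most $\ln3$ times the number of edges of $\mathcal{H}$. It remains to bound the expected number of edges in components which are not good. Let $e$ be such an edge.
\begin{itemize}
\item If its component has at least $k$ observation vertices, grow a tree from $e$ by repeatedly adding one observation and at most one voter. Then $e$ lies in a tree with exactly $k$ observations and at most $k$ voters.
\item Otherwise the component has a cycle. Join $e$ to the cycle by a shortest path. Then $e$ lies in a connected subgraph with $O(k)$ vertices and at least as many edges as vertices.
\end{itemize}
Only finitely many shapes arise in this way. The radii have bounded moments, so a shape with $q$ observations, $p$ voters and $r$ edges has at most $Cn^{q}N^{p-r}$ copies in $\mathcal{G}$ on average. In the first case this is $Cn^{k}N^{1-k}=O(1)$. In the second it is at most $C(n/N)^{q}=O(1)$. Thus \eqref{eq:components} is bounded, which proves (a).
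\end{proof}

\begin{proof}[Critical regime]
Since $\Gamma=\Gamma'$, the law $\nu$ is the same in both models. With probability at least $1/2$ we have $\sum_{t}|\zeta^{(t)}|^{2}\leq Cn$. It suffices to bound the relative entropy conditionally on such values of the $\zeta^{(t)}$.

Put $s:=n/\sqrt{N}$, so that $s\leq1$ and $s^{2M-1}\leq C/N$. Let $y$ range over a compact interval containing all $v_{l}$ and $v_{l}'$. Let $Q_{y}$ be the product measure on $\{-1,1\}^{n}$ with means
\[
N^{-1/4}\zeta_{1}^{(t)}y+N^{-1/2}\sum_{a\neq1}\zeta_{a}^{(t)}y^{a},\qquad t\in\IN_{n}.
\]
The $N$ rows are independent. Their law is $Q:=\sum_{l}\alpha_{l}Q_{v_{l}}$ in one model and $Q':=\sum_{l}\alpha_{l}'Q_{v_{l}'}$ in the other. So it is enough to show $\chi^{2}(Q\,\|\,Q')\leq C/N$.

Expand $Q_{y}$ with respect to $Q_{v_{1}'}$ by \eqref{eq:expansion}. The coefficient vector has the form $\varphi(y)=a(y)+b(y)\in\IR^{n}$. Here $a$ is affine in $y$, $b$ is a polynomial in $y$ of degree at most $M-1$, and
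\[
|a(y)|^{2}\leq Cs,\qquad|b(y)|^{2}\leq CsN^{-1/2}.
\]
Let $\sigma:=\sum_{l}(\alpha_{l}\delta_{v_{l}}-\alpha_{l}'\delta_{v_{l}'})$. This signed measure annihilates all polynomials of degree at most $2M-2$. Using $Q'\geq\alpha_{1}'Q_{v_{1}'}$ and orthonormality,
\[
\chi^{2}(Q\,\|\,Q')\leq\frac{1}{\alpha_{1}'}\sum_{S\subset\IN_{n}}\Big(\int\prod_{t\in S}\varphi_{t}\,\mathrm{d}\sigma\Big)^{2}\leq\frac{1}{\alpha_{1}'}\sum_{r\geq1}\frac{1}{r!}\Big|\int(a+b)^{\otimes r}\,\mathrm{d}\sigma\Big|^{2}.
\]
Expand $(a+b)^{\otimes r}$ into $2^{r}$ words. A word with $p$ letters $a$ and $q$ letters $b$ has squared norm at most $C^{r}s^{p}N^{-q/2}$. Its integral vanishes unless $p+q(M-1)\geq2M-1$. For the remaining words, $s^{p}N^{-q/2}\leq C/N$:
\begin{itemize}
\item if $q=0$, then $p\geq2M-1$ and $s^{p}\leq C/N$;
\item if $q=1$, then $p\geq M$ and $s^{p}\leq s^{(2M-1)/2}\leq CN^{-1/2}$;
\item if $q\geq2$, then $N^{-q/2}\leq1/N$.
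\end{itemize}
Hence $\chi^{2}(Q\,\|\,Q')\leq N^{-1}\sum_{r\geq1}C^{r}/r!=O(N^{-1})$, which proves (b).
\end{proof}

\begin{proof}[Low temperature]
Let $Q_{l}$ be the law of $n$ independent signs with mean $u_{l}$, and let $Q:=\sum_{l}\alpha_{l}Q_{l}$. The mixed moments of $Q$ are the numbers $\av{u^{p}}$, $p\leq n$. So $Q$ is the same in both models.

Let $Y\in\mathbb{Z}^{2^{n}}$ count the voters having each possible row. Since $\iota$ is uniform, all samples with the same counts are equally likely. It therefore suffices to compare the two laws of $Y$. Put $r:=2^{n}-1$. Let $\mathcal{B}$ be the set of integer vectors with sum $N$ at distance at most $\sqrt{N}$ from $NQ$, so that $|\mathcal{B}|\geq cN^{r/2}$. We show that in both models
\begin{equation}\label{eq:local}
\IP(Y=y)\geq cN^{-r/2},\qquad y\in\mathcal{B}.
\end{equation}
The two laws then share a mass bounded away from zero, which proves (c).

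By \eqref{eq:lowfield}, all $n$ fields lie within $N^{-1/2}$ of $z$ with probability at least $c$. Condition on $\iota$ and on such fields. Then $Y=Y_{1}+\cdots+Y_{M}$ is a sum of independent multinomial vectors, one for each group. Their cell probabilities are bounded away from zero, and the mean of $Y$ is $NQ+O(\sqrt{N})$.

With probability at least $1/2$, the sum $Y_{2}+\cdots+Y_{M}$ is within $C\sqrt{N}$ of its mean. In that case, $y-Y_{2}-\cdots-Y_{M}$ is an integer vector with sum $N_{1}$ within $C\sqrt{N}$ of the mean of $Y_{1}$. By Stirling's formula, $Y_{1}$ takes any such value with probability at least $cN^{-r/2}$. This gives \eqref{eq:local}.
\end{proof}

\appendix
\section{Appendix}

The following de Finetti representation is due to Kirsch and Toth \cite[Theorem 32]{KT}; see also the appendix of \cite{BMPT}.

\begin{prop}\label{prop:field}
Given $\iota$, the law of a voting configuration is the mixture of the product measures with means $\tanh h_{\iota(i)}$, where $h$ has the density \eqref{eq:field}.
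\end{prop}

\begin{proof}
Let $A_{N}:=\diag(N_{l}/N)$ and $L_{N}:=NA_{N}^{1/2}J^{-1}A_{N}^{1/2}$, and let $S$ be the vector of group vote totals. The weight of a configuration is
\[
\exp\big(\tfrac{1}{2}S^{T}L_{N}^{-1}S\big)=\mathrm{const}\cdot\int_{\IR^{M}}\exp\big(-\tfrac{1}{2}h^{T}L_{N}h+h^{T}S\big)\,\mathrm{d}h.
\]
Regard the integrand as a joint density of $h$ and the votes. Given $h$, the votes are independent with the stated means. The marginal density of $h$ is proportional to $\exp(-\frac{1}{2}h^{T}L_{N}h+\sum_{l}N_{l}\ln\cosh h_{l})$. Since $A_{N}-A=O(N^{-1})$, the exponent differs from $-N\Phi(h)$ by at most $C|h|^{2}$.
\end{proof}

The next lemma is an instance of the tensorisation of the `less noisy' order between channels; see \cite[Section 4]{PW}.

\begin{lem}\label{lem:channel}
Let $(\xi_{e})$ be a finite random array with values in $[-\frac{1}{2},\frac{1}{2}]$, and let $\varepsilon_{e}\in[0,\frac{1}{2}]$. Given $\xi$, the \emph{dense output} consists of independent signs with means $\varepsilon_{e}\xi_{e}$. The \emph{sparse output} has independent entries, and entry $e$ is a sign with mean $\xi_{e}$ with probability $3\varepsilon_{e}^{2}$ and a blank otherwise. For any two laws of $\xi$, the relative entropy between the dense outputs is at most that between the sparse outputs.
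\end{lem}

\begin{proof}
Change the entries from dense to sparse one at a time. By the chain rule, it suffices to compare the relative entropies of entry $e$ conditionally on all other entries. Let $\mu,\mu'\in[-\frac{1}{2},\frac{1}{2}]$ be the conditional means of $\xi_{e}$ under the two laws. For the dense entry, the relative entropy is at most the $\chi^{2}$-divergence
\[
\frac{\varepsilon_{e}^{2}(\mu-\mu')^{2}}{1-(\varepsilon_{e}\mu')^{2}}\leq\frac{3}{2}\,\varepsilon_{e}^{2}(\mu-\mu')^{2}.
\]
For the sparse entry, it is at least $3\varepsilon_{e}^{2}(\mu-\mu')^{2}/2$ by Pinsker's inequality.
\end{proof}

\begin{thm}[Otter \cite{Otter}]\label{thm:otter}
There is a constant $\rho=2.9557\ldots$ such that the numbers of unlabelled trees and of unlabelled rooted trees with $k$ edges are asymptotic to positive multiples of $k^{-5/2}\rho^{k}$ and $k^{-3/2}\rho^{k}$, respectively.
\end{thm}

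We also use three standard facts. The \emph{Jacobian criterion} says that the transcendence degree of the field generated by finitely many real polynomials equals the rank of their differentials at almost every point. The \emph{Bretagnolle--Huber inequality} is
\begin{equation}\label{eq:BH}
1-\TV(P,P')\geq\tfrac{1}{2}\exp\big(-\KL(P\,\|\,P')\big).
\end{equation}
Finally, let $\zeta$ be a standard Gaussian vector in $\IR^{M}$ and $\omega:=\zeta/|\zeta|$. \emph{Wick's formula} and the independence of $\omega$ and $|\zeta|$ give
\begin{equation}\label{eq:wick}
\IE\prod_{a=1}^{p}(w_{a}\cdot\omega)=\frac{1}{\IE|\zeta|^{p}}\sum_{\pi}\prod_{\{a,b\}\in\pi}w_{a}\cdot w_{b},\qquad w_{1},\ldots,w_{p}\in\IR^{M},
\end{equation}
where $\pi$ runs over the pairings of $\IN_{p}$. The sum is empty for odd $p$.

\end{document}
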